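# Variance Reduction with Clusters: One Induction Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Discover (Tondji, Kashubin and Cisse, 2021) is a minibatch stochastic gradient method that keeps one momentum buffer per data cluster. Its convergence theorem gives a linear rate, up to a noise floor, for smooth and strongly convex problems. We prove this theorem by a single induction, with no Lyapunov function, Hessian or imported lemma. A buffer is an average of past gradients, so it obeys nearly the same second-moment bound as a fresh gradient, and nothing more about it is needed. The proof allows larger step sizes and removes one term from the bound. With one extra term, the same induction also removes the between-cluster variance from the floor. We analyze the update rule as defined in the original text, and show that a shortcut in its printed pseudocode makes the theorem false for batches of size two.

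## 1. Introduction

Let the data come from a mixture of $N$ clusters, with distributions $\mathbb P_n$ and known probabilities $p_n>0$. For a model $f_\theta$ and a loss $\ell$, the risk minimization problem is

$$\theta^*=\arg\min_{\theta\in\mathbb R^d}\ \sum_{n=1}^N p_n\,\mathbb E_{x\sim\mathbb P_n}\,\ell(f_\theta(x)).$$

The noise of Stochastic Gradient Descent (SGD) on this problem has two sources: the choice of a cluster and the choice of an example inside it. COVER (Yuan et al., 2019) counters the first with one control variate per cluster. Discover (Tondji et al., 2021) extends this idea to minibatches.

Theorem 1 of Tondji et al. is the following guarantee. Let $\delta$ and $\nu$ be the smoothness and strong convexity constants, $B$ the batch size, and $\alpha\in(0,\min_n p_n)$ the buffer parameter. If the step size satisfies

$$0<\mu\le\min\Big\{\frac{\nu B}{3\delta^2(B+5)},\ \frac{\alpha}{6\nu}\Big\},\tag{1}$$

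then, with $q=1-\mu\nu$ and $\gamma=3\mu^2/(\alpha B)$,

$$\mathbb E\|\theta_t-\theta^*\|^2\le q^t\big(\mathbb E\|\theta_0-\theta^*\|^2+\gamma G_0\big)+\frac{4\mu}{\nu B}\,\sigma_{in}^2 .\tag{2}$$

In particular, the limit superior is $O(\mu\sigma_{in}^2/B)$. The noise levels $\sigma_{in}^2$ and $G_0$ are defined in Section 3.

**This paper contributes three results:**

- A short, self-contained proof of (2). It holds on a larger range of step sizes than (1), and without the term $\gamma G_0$ (Theorem 1).
- A proof of (2) with $\sigma_{in}^2$, which is an uncentered second moment, replaced by its centered counterpart (Theorem 2).
- A counterexample showing that the mean buffer cannot be computed by the shortcut in the printed pseudocode (Proposition 1).

Section 2 reviews earlier proofs. Section 3 fixes the setting, and Section 4 states the algorithm and the results. Complete proofs are in the appendix.

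## 2. Convergence Proofs in Variance Reduction

Discover descends from SAGA (Defazio et al., 2014), which stores one gradient per component. Bietti and Mairal (2017) and Zheng and Kwok (2018) gave methods whose asymptotic error depends only on the noise inside each component. Three lines of argument are relevant here.

**The original proof** (Tondji et al., 2021) is the only one we know for (2). It represents the gradient by an integrated Hessian and bounds a spectral radius. It then tracks the mean squared distance $G_t$ from the buffers to the optimal cluster gradients, and contracts the Lyapunov function $\mathbb E\|\theta_t-\theta^*\|^2+\gamma G_t$. Its two main estimates are quoted from Yuan et al. (2019). One is a bound on the gradient noise, and the other is

$$G_{t+1}\le(1-\alpha)G_t+3\alpha\delta^2\,\mathbb E\|\theta_t-\theta^*\|^2+\alpha\sigma_{in}^2 .\tag{3}$$

This single-sample inequality can fail for minibatches (Appendix A.5).

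**The Lyapunov method** in general form is due to Gorbunov et al. (2020). Fareed and Lodhi (2026) give a short account for noiseless, single-sample SAGA. One centers the buffers at their optimal values and merges their errors into one recursion. One then adds a tuned multiple of it to the recursion for the iterate, and unrolls the sum. Minibatch Discover has a further complication, because its buffers are refreshed at different rates. The usual remedy is a separate Lyapunov weight for each buffer, as in Qian et al. (2019).

**Delay arguments** regard stored gradients as stale ones. Zhu et al. (2026) bound the staleness by concentration and obtain high-probability rates from a Lyapunov function over a window. Closer to our proof is induction against a geometric bound, used for deterministic delays by Feyzmahdavian et al. (2014) and Gürbüzbalaban et al. (2017). Componentwise comparison of coupled error recursions also appears in Xin et al. (2020).

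We borrow this style of induction, and our two one-step estimates are uncentered forms of the standard SAGA estimates. Our contribution is the induction hypothesis (12). It bounds the size of each buffer and never measures its accuracy. It is preserved at every refresh rate in $[\alpha,1]$, so there are no recursions to merge and no Lyapunov weights to choose.

## 3. Clusters and Gradient Noise

**The clustering structure.** A sample $x^n$ consists of a label $n$, drawn with probability $p_n$, and an example drawn from $\mathbb P_n$. Write $g(x^n,\theta)$ for its loss gradient, and put

$$g_n(\theta)=\mathbb E_{\mathbb P_n}\,g(x^n,\theta),\qquad g(\theta)=\sum_n p_n\,g_n(\theta).$$

Thus $g(\theta^*)=0$. The noise levels in (2) are

$$\sigma_n^2=2\,\mathbb E_{\mathbb P_n}\|g(x^n,\theta^*)\|^2,\qquad \sigma_{in}^2=\sum_n p_n\sigma_n^2,\qquad G_0=\sum_n p_n\|g_n(\theta^*)\|^2 .$$

We take these and $\mathbb E\|\theta_0\|^2$ to be finite, since otherwise (2) says nothing.

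**Assumptions.** Tondji et al. assume that the sample gradients are $\delta$-Lipschitz and the cluster risks are $\nu$-strongly convex. (Their text calls the loss Lipschitz, but their proofs apply the condition to its gradient. A Lipschitz loss cannot have a strongly convex risk on $\mathbb R^d$.) We need only two consequences, valid for all $\theta$ and $n$:

$$\mathbb E_{\mathbb P_n}\|g(x^n,\theta)-g(x^n,\theta^*)\|^2\le\delta^2\|\theta-\theta^*\|^2,\qquad \langle g(\theta),\theta-\theta^*\rangle\ge\nu\|\theta-\theta^*\|^2.\tag{4}$$

**Two standard bounds.** By (4) and $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$, a fresh gradient satisfies

$$\mathbb E_{\mathbb P_n}\|g(x^n,\theta)\|^2\le2\delta^2\|\theta-\theta^*\|^2+\sigma_n^2 .\tag{5}$$

Jensen's inequality and (4) give $\|g(\theta)\|\le\delta\|\theta-\theta^*\|$. Expanding the square then yields

$$\|\theta-\theta^*-\mu g(\theta)\|^2\le(1-2\mu\nu+\mu^2\delta^2)\,\|\theta-\theta^*\|^2 .\tag{6}$$

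In particular, the factor on the right is nonnegative.

## 4. Convergence of Discover

At round $t$, the batch $\mathcal B_t$ consists of $B$ independent samples from the mixture, drawn independently of the past. Let $\mathcal B_t^n$ be the part of the batch with label $n$. Fix $\alpha\in(0,\min_n p_n)$ and put $\alpha_n=\alpha/p_n<1$. Discover starts from the buffers $g_0^{(n)}=0$ and applies

$$\theta_{t+1}=\theta_t-\frac{\mu}{B}\sum_{x^n\in\mathcal B_t}\Big(g(x^n,\theta_t)-g_t^{(n)}+\bar g_t\Big),\qquad \bar g_t=\sum_k p_k\,g_t^{(k)},\tag{7}$$

$$g_{t+1}^{(n)}=\begin{cases}(1-\alpha_n)\,g_t^{(n)}+\dfrac{\alpha_n}{|\mathcal B_t^n|}\displaystyle\sum_{x^n\in\mathcal B_t^n}g(x^n,\theta_t)&\text{if }\mathcal B_t^n\ne\emptyset,\\[2mm] g_t^{(n)}&\text{otherwise.}\end{cases}\tag{8}$$

Rule (7) is equation (4) of Tondji et al. We follow the error of the iterate and the size of each buffer:

$$e_t=\mathbb E\|\theta_t-\theta^*\|^2,\qquad h_{t,n}=\mathbb E\|g_t^{(n)}\|^2 .$$

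**Lemma 1 (one step).** *Assume (4). There are numbers $a_n\in[\alpha,1]$ such that, for any fixed initial buffers and all $t\ge0$,*

$$e_{t+1}\le(1-2\mu\nu+\mu^2\delta^2)\,e_t+\frac{2\mu^2}{B}\sum_n p_n\big(2\delta^2e_t+\sigma_n^2+h_{t,n}\big),\tag{9}$$

$$h_{t+1,n}\le(1-a_n)\,h_{t,n}+a_n\big(2\delta^2e_t+\sigma_n^2\big).\tag{10}$$

**Theorem 1.** *Assume (4), and let*

$$0<\mu\le\min\Big\{\frac{\nu B}{\delta^2(B+10)},\ \frac{\alpha}{3\nu}\Big\}.\tag{11}$$

*Then, with $q=1-\mu\nu$, the iterates of Discover satisfy, for all $t\ge0$,*

$$\mathbb E\|\theta_t-\theta^*\|^2\le q^t\,\mathbb E\|\theta_0-\theta^*\|^2+\frac{4\mu}{\nu B}\,\sigma_{in}^2 .$$

*Hence $\limsup_{t\to\infty}\mathbb E\|\theta_t-\theta^*\|^2\le4\mu\sigma_{in}^2/(\nu B)$.*

Condition (1) implies (11), and $\gamma G_0\ge0$. Theorem 1 therefore contains both conclusions of the original theorem, with its constants.

**Remark.** Let $b_t$ denote the claimed bound on $e_t$. The proof is an induction on the statement

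$$e_t\le b_t\qquad\text{and}\qquad h_{t,n}\le3\delta^2b_t+\sigma_n^2\quad\text{for all }n.\tag{12}$$

By (5), a fresh gradient obeys the second inequality with $2$ in place of $3$. Averaging it into the buffer lowers the coefficient from $3$ to $3-a_n\le 3q$, which keeps pace with the decay of $b_t$.

**Removing the between-cluster variance.** The quantity $\sigma_{in}^2$ still contains the between-cluster variance $G_0$. Indeed, $\sigma_{in}^2=\tau_{in}^2+2G_0$, where

$$\tau_n^2=2\,\mathbb E_{\mathbb P_n}\|g(x^n,\theta^*)-g_n(\theta^*)\|^2,\qquad\tau_{in}^2=\sum_n p_n\tau_n^2 .$$

Tondji et al. interpret their theorem as saying that $G_0$ disappears in the limit. This requires a floor proportional to $\tau_{in}^2$, as Yuan et al. (2019) obtain for single samples. The same induction gives such a floor for every batch size.

**Theorem 2.** *Under the hypotheses of Theorem 1, with $\gamma=3\mu^2/(\alpha B)$,*

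$$\mathbb E\|\theta_t-\theta^*\|^2\le q^t\big(\mathbb E\|\theta_0-\theta^*\|^2+\gamma G_0\big)+\frac{4\mu}{\nu B}\,\tau_{in}^2\qquad\text{for all }t\ge0 .$$

**Varying batch sizes.** Tondji et al. write $|\mathcal B_t|$ for the batch size, but their proof treats it as a constant. Theorems 1 and 2 also hold for any deterministic sizes $|\mathcal B_t|\ge B$. Inequality (9) remains true, and the proofs are unchanged when $a_n\in[\alpha,1]$ depends on $t$.

**The mean buffer.** The text and proofs of Tondji et al. define $\bar g_t$ as in (7). Their Algorithm 1 maintains it instead by the shortcut

$$z_0=0,\qquad z_{t+1}=z_t+\frac{\alpha}{B}\sum_{x^n\in\mathcal B_t}\big(g(x^n,\theta_t)-g_t^{(n)}\big).\tag{13}$$

For $B=1$ we have $z_t=\bar g_t$, because $p_n\alpha_n=\alpha$. For larger batches the two can differ, and the theorem must be read with the definition (7).

**Proposition 1.** *Let $d=1$, $N=B=2$, $p_1=p_2=1/2$ and $\theta_0=1$, and let every sample have loss $\theta^2/2$. If $z_t$ replaces $\bar g_t$ in (7), then $\mathbb E\,\theta_t^2\not\to0$ for every $\mu>0$ and $\alpha\in(0,1/2)$. Since $\theta^*=0$ and $\sigma_{in}^2=G_0=0$, the bound (2) fails for this variant.*

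## 5. Conclusion and Perspectives

The convergence theorem for Discover follows from a bias–variance decomposition, Jensen's inequality and one induction. The stated bound needs only control of the size of the buffers. Shifting them by the optimal cluster gradients then gives the variance reduction.

The induction sees the buffer rule only through (10). It therefore applies to any other way of refreshing the buffers that satisfies this inequality.

## References

- Bietti, A. and Mairal, J. Stochastic optimization with variance reduction for infinite datasets with finite-sum structure. *NeurIPS*, 2017. arXiv:1610.00970.
- Defazio, A., Bach, F. and Lacoste-Julien, S. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.
- Fareed, K. and Lodhi, A. Variance reduction note 6: The convergence of SAGA. arXiv:2611.33782, 2026.
- Feyzmahdavian, H. R., Aytekin, A. and Johansson, M. A delayed proximal gradient method with linear convergence rate. *IEEE MLSP*, 2014.
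- Gorbunov, E., Hanzely, F. and Richtárik, P. A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent. *AISTATS*, 2020. arXiv:1905.11261.
- Gürbüzbalaban, M., Ozdaglar, A. and Parrilo, P. On the convergence rate of incremental aggregated gradient algorithms. *SIAM Journal on Optimization*, 2017. arXiv:1506.02081.
- Qian, X., Qu, Z. and Richtárik, P. SAGA with arbitrary sampling. *ICML*, 2019. arXiv:1901.08669.
- Tondji, L., Kashubin, S. and Cisse, M. Variance reduction in deep learning: More momentum is all you need. arXiv:2111.11828, 2021.
- Xin, R., Khan, U. A. and Kar, S. Variance-reduced decentralized stochastic optimization with accelerated convergence. *IEEE Transactions on Signal Processing*, 2020.
- Yuan, K., Ying, B. and Sayed, A. H. COVER: A cluster-based variance reduced method for online learning. *ICASSP*, pp. 3102–3106, 2019.
- Zheng, S. and Kwok, J. T. Lightweight stochastic optimization for minimizing finite sums with infinite data. *ICML*, 2018. arXiv:1806.02927.
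- Zhu, F., Heath Jr., R. W. and Mitra, A. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

## Appendix A: Proofs

Sections A.1 and A.2, together with (5) and (6), are the entire proof of the main theorem.

### A.1 Proof of Lemma 1

Let $F_t$ be the history before $\mathcal B_t$ is drawn.

*The iterate.* Given $F_t$, the $B$ summands in (7) are independent and identically distributed. Their mean is $g(\theta_t)$, because $g_t^{(n)}$ averages to $\bar g_t$ over the random label. Since $\bar g_t$ is fixed, the variance of each is at most the second moment of $g(x^n,\theta_t)-g_t^{(n)}$. Hence

$$\mathbb E\big[\|\theta_{t+1}-\theta^*\|^2\mid F_t\big]\le\|\theta_t-\theta^*-\mu g(\theta_t)\|^2+\frac{2\mu^2}{B}\sum_n p_n\Big(\mathbb E_{\mathbb P_n}\|g(x^n,\theta_t)\|^2+\|g_t^{(n)}\|^2\Big).$$

Apply (5) and (6) and take expectations to obtain (9).

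*The buffers.* Let $I_n$ be the indicator of $\mathcal B_t^n\ne\emptyset$, and condition on $F_t$ and the labels of the batch. Then (8) is a convex combination of the old buffer, with weight $1-\alpha_nI_n$, and of gradients at samples with law $\mathbb P_n$. By convexity of $\|\cdot\|^2$ and (5),

$$\mathbb E\big[\|g_{t+1}^{(n)}\|^2\mid F_t,\text{labels}\big]\le(1-\alpha_nI_n)\,\|g_t^{(n)}\|^2+\alpha_nI_n\big(2\delta^2\|\theta_t-\theta^*\|^2+\sigma_n^2\big).$$

The indicator $I_n$ is independent of $F_t$, and $p_n\le\mathbb E I_n\le1$. Taking expectations gives (10) with $a_n=\alpha_n\mathbb E I_n\in[\alpha,1]$. ∎

### A.2 Proof of Theorem 1

Put $b_t=q^te_0+4\mu\sigma_{in}^2/(\nu B)$, so that $b_{t+1}=qb_t+4\mu^2\sigma_{in}^2/B$. We prove (12) by induction. It holds at $t=0$, since $e_0\le b_0$ and the buffers are zero.

Assume (12) at time $t$. By (10) and $a_n\ge\alpha\ge3\mu\nu$,

$$h_{t+1,n}\le(3-a_n)\,\delta^2b_t+\sigma_n^2\le3\delta^2q\,b_t+\sigma_n^2\le3\delta^2b_{t+1}+\sigma_n^2 .$$

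By (9) and $\mu\delta^2(1+10/B)\le\nu$,

$$e_{t+1}\le\Big(1-2\mu\nu+\mu^2\delta^2\Big(1+\frac{10}{B}\Big)\Big)b_t+\frac{4\mu^2}{B}\sigma_{in}^2\le q\,b_t+\frac{4\mu^2}{B}\sigma_{in}^2=b_{t+1}.$$

This is (12) at time $t+1$. The bound on the limit superior follows from $0<q<1$. ∎

### A.3 Proof of Theorem 2

Subtract $g_n(\theta^*)$ from every gradient $g(x^n,\theta)$ and from every buffer $g_t^{(n)}$. Since $\sum_np_ng_n(\theta^*)=0$, this preserves $g(\theta)$, the assumptions (4), the rules (7) and (8), and the iterates $\theta_t$. Lemma 1 therefore holds with $\tau_n$ in place of $\sigma_n$ and with

$$h_{t,n}=\mathbb E\|g_t^{(n)}-g_n(\theta^*)\|^2 .$$

The shifted buffers no longer start at zero: $\sum_np_nh_{0,n}=G_0$.

Put $r=1-\alpha$ and

$$b_t=q^te_0+\gamma G_0\,(q^t-r^t)+\frac{4\mu}{\nu B}\tau_{in}^2 .$$

Since $q-r=\alpha-\mu\nu\ge2\alpha/3$,

$$b_{t+1}-qb_t=\gamma(q-r)\,r^tG_0+\frac{4\mu^2}{B}\tau_{in}^2\ \ge\ \frac{\mu^2}{B}\big(2r^tG_0+4\tau_{in}^2\big)\ \ge\ 0.\tag{14}$$

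We prove by induction that

$$e_t\le b_t\qquad\text{and}\qquad h_{t,n}\le3\delta^2b_t+\tau_n^2+r^th_{0,n}\quad\text{for all }n.$$

Both inequalities hold at $t=0$. Assume them at time $t$. From (10), $3-a_n\le3q$, $1-a_n\le r$ and (14),

$$h_{t+1,n}\le(3-a_n)\,\delta^2b_t+\tau_n^2+(1-a_n)\,r^th_{0,n}\le3\delta^2b_{t+1}+\tau_n^2+r^{t+1}h_{0,n}.$$

From (9), $\mu\delta^2(1+10/B)\le\nu$ and (14),

$$e_{t+1}\le q\,b_t+\frac{\mu^2}{B}\big(4\tau_{in}^2+2r^tG_0\big)\le b_{t+1}.$$

This completes the induction. Dropping the term $-\gamma G_0r^t$ from $b_t$ gives the theorem. ∎

### A.4 Proof of Proposition 1

Here $g(x^n,\theta)=\theta$ and $\alpha_n=2\alpha$, and each cluster appears in a batch with probability $3/4$. Put $m_t=(g_t^{(1)}+g_t^{(2)})/2$. By (8) and (13),

$$\mathbb E[m_{t+1}-m_t\mid F_t]=\tfrac32\alpha\,(\theta_t-m_t),\qquad\mathbb E[z_{t+1}-z_t\mid F_t]=\alpha\,(\theta_t-m_t).$$

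Thus $M_t=m_t-\frac32z_t$ is a martingale, and each $M_t$ takes finitely many values. We have $z_1=\alpha$ and $m_1\in\{\alpha,2\alpha\}$, so $|M_1|=\alpha/2$. Hence $\mathbb E M_t^2\ge\alpha^2/4$ for all $t\ge1$.

Suppose that $\theta_t\to0$ in $L^2$. Convexity in (8) gives

$$h_{t+1,n}\le\big(1-\tfrac32\alpha\big)h_{t,n}+\tfrac32\alpha\,\mathbb E\,\theta_t^2,$$

so both buffers tend to $0$ in $L^2$. Solving the update of $\theta_t$ for $z_t$ gives

$$z_t=\frac{\theta_t-\theta_{t+1}}{\mu}-\theta_t+\frac12\sum_{x^n\in\mathcal B_t}g_t^{(n)},$$

which also tends to $0$ in $L^2$. Then $M_t\to0$ in $L^2$, a contradiction. ∎

### A.5 Failure of (3) for minibatches

The quantity in (3) is $G_t=\sum_np_n\mathbb E\|g_t^{(n)}-g_n(\theta^*)\|^2$. Take the loss $\theta^2/2$ and $\theta_0=1$, with $N=B=12$, $p_n=1/12$ and $\alpha=1/24$. Then $\delta=1$, $\alpha_n=1/2$ and $G_0=\sigma_{in}^2=0$. At $t=0$ the right side of (3) equals $1/8$, whereas

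$$G_1=\tfrac14\big(1-(11/12)^{12}\big)>\tfrac18 .$$
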